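# THE OPTIMAL STROKE OF PLANAR FLEXTENSIONAL ACTUATORS WITH A GIVEN NUMBER OF HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the topology of a planar piezoelectric actuator limits its performance. The model is linear and static. A homogeneous isotropic structure is cut from a rectangular design region, which fixed collars separate from the ceramic, the support, and the output. The structure works against a spring of stiffness $k$. If the ceramic stresses the uncut design region, then the best output displacement among Lipschitz designs with at most $N$ holes is of exact order $k^{-1/2}(\log_N(1/k))^{-1/4}$ as $k\to0$, where $\log_N$ is the $N$-fold iterated logarithm. The number of holes needed to deliver a fixed, sufficiently small energy to the spring is asymptotic to $\log^*(1/k)$. For fixed $N\ge1$ and small $k$, every design of optimal order uses all $N$ holes and has thin ligaments on $N$ separated scales.

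**Key words.** piezoelectric actuator, compliant mechanism, topology design, scaling law, hinges, Airy function

**AMS subject classifications.** 49Q10, 74P15, 74B05, 35J40

## 1. Introduction

A flextensional actuator is an elastic structure that turns the small expansion of a piezoceramic into a large displacement of an output port. The workpiece is represented by a spring of stiffness $k$, and the displacement obtained is called the stroke. Such devices are commonly designed by topology optimization [13, 14]. Amigo, Giusti, Novotny, Silva, and Sokołowski [1] computed the topological derivative of the stroke and used it to nucleate holes in planar designs. Their optimized structures contain thin hinges, which disappear when $k$ is increased.

The topological derivative measures the benefit of one infinitesimal hole in one given design. It leaves open the global questions behind the method:

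- What stroke can be reached with a given number of holes?
- How many holes does an efficient actuator need?
- Does the continuous problem force hinges, or do they come from the numerical method?

The engineering literature explains hinges by the tendency of optimal designs to imitate rigid linkages [18, 20], and offers many ways to suppress them [12, 17]. For planar domains with a bounded number of holes, Šverák [16] and, in elasticity, Chambolle [5] proved continuity theorems that yield existence of optimal shapes. These theorems do not estimate the optimal value. When the number of holes is unrestricted, the attainable homogenized responses are described in [4, 10]. We know of no earlier result that relates the optimal stroke to the number of holes.

We answer the three questions for soft springs, that is, in the regime of large amplification. The setting is the linear model of [1] with true voids, in which fixed metal collars separate a rectangular design region from the ceramic, the clamp, and the output. We assume that the ceramic stresses the uncut design region; otherwise the stroke stays bounded.

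Let $S_N(k)$ be the supremum of the stroke over Lipschitz designs with at most $N$ holes, with no bound on their Lipschitz constants. Put $\log_0x=x$ and $\log_{N+1}x=\log\log_Nx$. The energy balance gives $S_N(k)\le Ck^{-1/2}$. Our main result is that, for each $N$,

$$S_N(k)\asymp k^{-1/2}\big(\log_N(1/k)\big)^{-1/4}\qquad(k\to0).\tag{1.1}$$

Thus

$$S_0\asymp k^{-1/4},\qquad S_1\asymp\frac{k^{-1/2}}{(\log(1/k))^{1/4}},\qquad S_2\asymp\frac{k^{-1/2}}{(\log\log(1/k))^{1/4}},$$

and each further hole adds exactly one logarithm. No fixed number of holes reaches the order of the energy bound. The number required is asymptotic to $\log^*(1/k)$, where $\log^*x=\min\{N:\log_Nx\le1\}$. We also prove that for $N\ge1$ hinges are necessary for attaining (1.1).

The following heuristic explains the law. A planar hinge of width $r$ has compliance of order $\log(1/r)$ under a force. A lever of ratio $g$ therefore stores an energy of order $F^2\log g$ when driven by a force $F$. It passes on only the force $F/g$, so the next lever may have an exponentially larger ratio. Each lever needs a pivot, and each pivot closes a loop around a hole.

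One amplifying stage needs no hole. The rotation at distance $s$ from a crack tip is of order $s^{-1/2}$, and an arm attached there can extract an energy of order $s$. This is a reciprocal form of the wedge effect of Sternberg and Koiter [15], and it produces the exponent $1/4$. The main work is to show that no other planar shape, however irregular, does better.

Section 2 collects estimates for biharmonic functions. Section 3 states the problem and the results. The upper bound is proved in section 4 and the lower bound in section 5. Section 6 treats the number of holes and the hinges, and section 7 discusses the scope of the results.

## 2. Biharmonic functions near connected voids

We write $\|\cdot\|_E$ for the norm of $L^2(E)$. An $H^2$ function *vanishes on* a closed set $Z$ if it is an $H^2$ limit of functions that vanish in a neighborhood of $Z$. The constants in this section are absolute.

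**Lemma 2.1.** *Let $v\in H^2(B_r)$ vanish on $Z$. Suppose that $Z$ meets $\partial B_t$ for all $t$ in a subinterval of $(0,r)$ of length $r/m$. Then*

$$r^{-2}\|v\|_{B_r}+r^{-1}\|\nabla v\|_{B_r}\le Cm^C\|\nabla^2v\|_{B_r}.$$

*Proof.* The one-dimensional Poincaré inequality on these circles controls $\nabla v$ on an annulus of area at least $\pi r^2/m^2$. The Poincaré–Wirtinger inequality extends the bound to $B_r$. The same two steps then control $v$. □

The next estimate is the sharp Saint-Venant principle of Kondrat'ev, Kopáček, Lekveishvili, and Oleinik [8]. Appendix A contains a proof of the form used here.

**Theorem 2.2.** *Suppose that $Z$ meets $\partial B_t$ for all $0<t<R$. If $\psi\in H^2(B_R)$ vanishes on $Z$ and is biharmonic in $B_R\setminus Z$, then*

$$\|\nabla^2\psi\|_{B_r}^2\le C\,\frac rR\,\|\nabla^2\psi\|_{B_R}^2,\qquad0<r<R.$$

Let $U\subset\mathbb R^2=\mathbb C$ be a bounded simply connected domain, and put $d(x)=\operatorname{dist}(x,\partial U)$. Let $F$ map $U$ conformally onto the strip $\{0<\operatorname{Im}w<\pi\}$. Define

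$$\gamma(t)=F^{-1}(t+i\pi/2),\qquad Q_t=\{|\operatorname{Re}F-t|\le1,\ \pi/4\le\operatorname{Im}F\le3\pi/4\}.$$

**Lemma 2.3.**

1. *For $v\in H_0^2(U)$ we have $\|v/d^2\|_U+\|\nabla v/d\|_U\le C\|\nabla^2v\|_U$.*
2. *We have $|F'|\le C/d$ and $|F''|\le C/d^2$. On $Q_t$ the function $d$ is comparable to $d(\gamma(t))$, and $|Q_t|\le Cd(\gamma(t))^2$.*
3. *There is a crosscut of $U$ through $\gamma(t)$, of length at most $Cd(\gamma(t))$, that separates $\{\operatorname{Re}F<t-1\}$ from $\{\operatorname{Re}F>t+1\}$.*

*Proof.* The bound for $\nabla v/d$ is Ancona's Hardy inequality for simply connected domains [2]. The argument of Lemma 2.1, on discs centered on $\partial U$, gives $\|v\|^2_{\{d<r\}}\le Cr^2\|\nabla v\|^2_{\{d<3r\}}$. Multiplying by $r^{-4}$ and summing over dyadic $r$ proves part 1.

Part 2 follows from interior estimates for the bounded harmonic function $\operatorname{Im}F$ and from the Koebe theorems.

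For part 3 we use [11, Corollary 4.18]: if a boundary arc has harmonic measure at least $c$ from $x$, then some hyperbolic geodesic from $x$ to that arc has length at most $C(c)d(x)$. Apply this at $x=\gamma(t)$ to the two boundary arcs on which $|\operatorname{Re}F-t|\le1$. Both geodesics stay in the hyperbolically convex set $\{|\operatorname{Re}F-t|\le1\}$. □

## 3. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain. We assume that, for some $0<a\le1$ and $h>0$, its intersection with the strip $\Sigma=\{-a<x_1<1+a\}$ is $(-a,1+a)\times(0,h)$. The *design region* is $D=(0,1)\times(0,h)$.

The ceramic is a Lipschitz subdomain $\Omega^P$. It lies in $\{x_1\le-a\}$, as does the clamped arc $\Gamma_D\subset\partial\Omega$. The output arc $\Gamma^*\subset\partial\Omega$ lies in $\{x_1\ge1+a\}$. The metal $\Omega^M=\Omega\setminus\overline{\Omega^P}$ is homogeneous and isotropic.

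A *design* is a connected Lipschitz open set $\omega$ with $\Omega\setminus\overline D\subset\omega\subset\Omega$. Its *holes* $Z_1,\dots,Z_n$ are the bounded components of $\mathbb R^2\setminus\omega$. The set $\Sigma\setminus\omega$ has two more components, an upper one $Z_+$ and a lower one $Z_-$. We put $Z_0=Z_+\cup Z_-$ and call $Z_0,\dots,Z_n$ the *voids*.

### 3.1. The mechanical model

Let $\mathbb C$ be the elasticity tensor of the metal. Let $\mathbb A$, $\mathbb P$, and $\mathbb K$ be the constant elastic, coupling, and dielectric tensors of the ceramic. The tensors $\mathbb C$, $\mathbb A$, and $\mathbb K$ are symmetric and positive definite. The electrodes are two disjoint closed arcs of $\partial\Omega^P$. Put $\mathcal V(\omega)=\{w\in H^1(\omega;\mathbb R^2):w=0\text{ on }\Gamma_D\}$.

**Problem 3.1.** *Find $u\in\mathcal V(\omega)$ and a potential $V\in H^1(\Omega^P)$, equal to $0$ and $\bar V$ on the two electrodes, such that*

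$$\int_{\omega\cap\Omega^M}\mathbb C\nabla^su\cdot\nabla^sw+\int_{\Omega^P}(\mathbb A\nabla^su+\mathbb P\nabla V)\cdot\nabla^sw+k\int_{\Gamma^*}u\cdot w=0,$$

$$\int_{\Omega^P}(\mathbb P^\top\nabla^su-\mathbb K\nabla V)\cdot\nabla W=0$$

*for all $w\in\mathcal V(\omega)$ and all $W\in H^1(\Omega^P)$ that vanish on the electrodes.*

This is the system of [1], written for a restoring spring. Solving the second equation for $V$ expresses the total stress as

$$\sigma=\mathcal C\nabla^su+\sigma^0.\tag{3.1}$$

Here $\sigma^0$ is a fixed field supported in $\Omega^P$, and $\mathcal C$ is a bounded, symmetric, coercive operator on symmetric $L^2$ fields in $\Omega$. It acts separately on the two materials and equals $\mathbb C$ in the metal. It is coercive because the elimination adds to the elastic energy a nonnegative term of the form $\int\mathbb K\nabla W\cdot\nabla W$.

### 3.2. The shape functional

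Fix a unit vector $e$ and a volume bound $M>0$. For a design $\omega$ with state $u$, set

$$J(u)=-\int_{\Gamma^*}u\cdot e,\qquad\mathcal E=k\int_{\Gamma^*}|u|^2.$$

The *stroke* is $|J(u)|$. The sign of $J$ changes with the polarity of $\bar V$. Define

$$S_N(k)=\sup\{|J(u)|:\ \omega\text{ has at most }N\text{ holes and }|\omega\cap D|\le M\}.$$

We make the following assumption.

**(H)** For $\omega=\Omega$ and $k=0$, the stress does not vanish identically in $D$.

**Theorem 3.2.** *Assume* (H). *There are constants $c,C>0$ and $L_*>1$, independent of $N$ and $k$, such that*

$$c\ \le\ S_N(k)\,k^{1/2}\big(\log_N(1/k)\big)^{1/4}\ \le\ C(N+1)^C$$

*for all $N\ge0$ and all $k>0$ with $\log_N(1/k)\ge L_*$.*

**Corollary 3.3.** *Assume* (H), *and let $N_\eta(k)$ be the least $N$ with $kS_N(k)^2\ge\eta$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and small $k$,*

$$\log^*(1/k)-\log^*\log^*(1/k)-C_\eta\ \le\ N_\eta(k)\ \le\ \log^*(1/k).$$

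**Theorem 3.4.** *Fix $N\ge1$ and $c_0>0$. Let $k$ be small, and let $\omega$ have at most $N$ holes and stroke at least $c_0k^{-1/2}(\log_N(1/k))^{-1/4}$. Then $\omega$ has exactly $N$ holes. Moreover, for each $j=1,\dots,N$, two of its voids lie at a distance $w_j$ such that*

$$c\log_N(1/k)\le\log_j(1/w_j)\le C\log_N(1/k),$$

*and $w_N\le k^{1/10}$. Here $c$ and $C$ depend on $N$ and $c_0$, but not on $k$ or $\omega$.*

*Remark 3.5.* Assumption (H) is necessary. If it fails, the state $u^0$ of the uncut device with $k=0$ is also the state of every design with $k=0$. Testing the equation for $u-u^0$ with $u-u^0$ then gives $\|u\|_{\Gamma^*}\le\|u^0\|_{\Gamma^*}$ for all $\omega$ and $k$.

It holds in the following standard case. The ceramic is a rectangular plate, poled across two opposite electroded sides and bonded along one of them to a connected metal part that carries the clamp. If (H) failed, the metal would be free of stress by analyticity. The plate would then take its uniform free strain while its bonded side moved rigidly. This is impossible when $\bar V$ and the transverse piezoelectric coefficient $d_{31}$ are nonzero.

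Throughout the proofs we use the abbreviation

$$L_j=\log_{N-j}(1/k),\qquad\text{so that}\quad L_0=\log_N(1/k),\quad L_j=e^{L_{j-1}},\quad L_N=1/k.$$

### 3.3. The dual state

Korn's constant is not uniform over designs. As in [3, 5], we avoid it by using Airy functions. Write $\sigma[\xi]=\operatorname{cof}\nabla^2\xi$. Every symmetric divergence-free $L^2$ field in $\Omega$ has this form. Its traction vanishes on a boundary arc exactly when $\xi$ has the Cauchy data of an affine function there.

Let $X=X(\omega)$ consist of those $\xi\in H^2(\Omega)$ for which $\sigma[\xi]=0$ outside $\omega$ and

$$\int_\omega\sigma[\xi]\cdot\nabla^sw=\int_{\Gamma^*}T\xi\cdot w\qquad\forall w\in\mathcal V(\omega),$$

for some $T\xi\in L^2(\Gamma^*)$. Such a function extends to $\Sigma$, and it coincides with affine functions $\xi_\pm$ on $Z_\pm$ and $\xi_i$ on the hole $Z_i$. We normalize it by $\xi_-=0$. Affine functions are measured in the norm of $C^1(\overline\Omega)$.

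Put

$$\langle\xi,\chi\rangle=\int_\Omega\mathcal C^{-1}\sigma[\xi]\cdot\sigma[\chi],\qquad f(\xi)=\int_{\Omega^P}\mathcal C^{-1}\sigma^0\cdot\sigma[\xi],\qquad|\!|\!|\xi|\!|\!|^2=\langle\xi,\xi\rangle+\frac1k\|T\xi\|^2_{\Gamma^*}.$$

On normalized functions, $\langle\xi,\xi\rangle^{1/2}$ is equivalent to the norm of $H^2(\Omega)$. By (3.1), the Airy function $\varphi\in X$ of the state satisfies $T\varphi=-ku$ and

$$\langle\varphi,\xi\rangle+\frac1k\int_{\Gamma^*}T\varphi\cdot T\xi=f(\xi)\qquad\forall\xi\in X.\tag{3.2}$$

In particular, $\mathcal E\le|\!|\!|\varphi|\!|\!|^2\le C$ for all designs.

If $\chi\in H^2_0(O)$ for an open set $O\subset\Omega^M$, then isotropy makes $\langle\xi,\chi\rangle$ a fixed positive multiple of $\int\nabla^2\xi\cdot\nabla^2\chi$. The solutions of the variational problems below are therefore biharmonic in the metal, away from the sets on which they are constrained.

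## 4. Upper bound

Neither (H) nor the volume bound is used in this section. The notation $A\lesssim B$ means $A\le C(N+1)^CB$, with $C$ independent of $N$, $k$, and the design.

### 4.1. Preliminaries

Let $\omega$ have $n\le N$ holes. For $\delta>0$, link two voids when their distance is at most $\delta$. The connected components of this graph are the *$\delta$-clusters*. A cluster is *essential* if one of its members has diameter greater than $\delta$. The cluster of $Z_0$ is always essential.

The number $\nu(\delta)$ of essential clusters is nonincreasing and right-continuous. It equals $n+1$ for small $\delta$ and $1$ for $\delta\ge\operatorname{diam}\Omega$. Define

$$\delta_j=\inf\{\delta>0:\nu(\delta)\le j\},\qquad\varepsilon_j=k^{1/2}+\big(\log(2+1/\delta_j)\big)^{-1/2}.$$

Then $\delta_1\ge\dots\ge\delta_n>\delta_{n+1}=0$ and $\varepsilon_{n+1}=k^{1/2}$. At $\delta=0$ each void is its own cluster.

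If $\delta_j<\delta_{j-1}$, then $\nu=j$ between these two numbers. Each essential $\delta$-cluster in this range therefore contains exactly one essential $\delta_j$-cluster. It follows that:

> the $j$ essential $\delta_j$-clusters are at mutual distance at least $\delta_{j-1}$, and each has a member of diameter at least $\delta_{j-1}$. (4.1)

**Proposition 4.1.** *There are $\alpha\in(0,1)$, independent of $N$, and $C_N\le C(N+1)^C$ such that*

$$\mathcal E\le C_N\,\varepsilon_1,\tag{4.2}$$

$$\mathcal E\le C_N\big(\varepsilon_j^{1/2}/\delta_{j-1}\big)^\alpha,\qquad2\le j\le n+1.\tag{4.3}$$

Sections 4.2–4.4 prove the proposition. Section 4.5 deduces the upper bound from it.

### 4.2. Comparison with a cut body

Fix $j$ and write $\delta=\delta_j$ and $\varepsilon=\varepsilon_j$. Put $\rho=a/10$ if $j=1$, and $\rho=\min(a,\delta_{j-1})/10$ otherwise. Since $\mathcal E\le C$, we may assume that

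$$\varepsilon\le c/(N+1),\qquad\varepsilon^{1/2}\le c\rho,$$

with $c$ small. Then $\delta\le2e^{-1/\varepsilon^2}$, so $\delta$ is small compared with any fixed power of $\varepsilon$ or of $e^{-N}$. In particular, (4.1) applies when $j\ge2$.

We now cut the ligaments inside each essential cluster. Start from one member, taking $Z_0$ in the cluster that contains it. Repeatedly join the members already reached to a nearest new member by a shortest segment. There are at most $N$ segments. They lie in $\overline D$, have length at most $\delta$, and meet the voids only at their endpoints.

Let $\hat Z_0\supset Z_0,\hat Z_1,\dots,\hat Z_{j-1}$ be the essential clusters together with their segments, and let $\hat Z$ be their union. Every hole outside $\hat Z$ has diameter at most $\delta$.

Consider the functions in $H^2(\Omega)$ that have zero Cauchy data on $\partial\Omega\setminus\Gamma_D$, vanish near $\hat Z_0\cap\overline D$, and coincide with an affine function near each $\hat Z_\beta$. Let $Y$ be their closure. Define $\psi\in Y$ and the residual $R$ by

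$$R(\xi):=f(\xi)-\langle\psi,\xi\rangle=0\qquad\forall\xi\in Y.$$

Then $\|\psi\|_{H^2}\le C$. Let $\bar\psi_\beta$ be the affine function that $\psi$ equals on $\hat Z_\beta$, and extend $\psi$ by zero to $\{x_1>-a\}\setminus\Omega$.

Fix a smooth cutoff $\kappa(x_1)$ that equals $1$ on $[-a/8,1+a/8]$ and is supported in $[-a/4,1+a/4]$. Let $\chi_r^\beta$ be a cutoff that equals $1$ within distance $r$ of $\hat Z_\beta$, vanishes beyond distance $2r$, and has $m$th derivatives bounded by $Cr^{-m}$.

**Lemma 4.2.** *Let $\xi\in X$ with $|\!|\!|\xi|\!|\!|\le1$.*

1. *We have $|\xi_+|+|R((1-\kappa)\xi)|\le Ck^{1/2}$.*
2. *There are affine functions $\bar\xi_\beta$, with $\bar\xi_0=0$, such that $|\xi_i-\bar\xi_\beta|\lesssim\varepsilon$ for every hole $Z_i\subset\hat Z_\beta$ of diameter greater than $\delta^{1/2}$.*
3. *If a disc $B$ of radius $r\in[\varepsilon,\rho]$ is centered on $\hat Z_\beta$ and meets $\operatorname{supp}\kappa$, then*

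$$r^{-2}\|\xi-\bar\xi_\beta\|_B+r^{-1}\|\nabla(\xi-\bar\xi_\beta)\|_B\lesssim\|\nabla^2\xi\|_B+\varepsilon/r.\tag{4.4}$$

*Proof.* The uncut body $\Omega$ can carry the traction $T\xi$ by a stress of norm at most $Ck^{1/2}$. The normalized Airy function $\xi^0$ of this stress has the same Cauchy data as $\xi$ on $\partial\Omega\setminus\Gamma_D$. This bounds $\xi_+$. Since $(1-\kappa)(\xi-\xi^0)\in Y$, it also bounds $R((1-\kappa)\xi)$.

For part 2 we may suppose $\delta>0$. Split $(\delta,\delta^{1/2}]$ into $N+1$ intervals with equal ratios of endpoints. One of them, say $(r',r'']$, contains the diameter of no hole. Call a void large if its diameter exceeds $r''$.

Two large voids of one cluster are joined by a chain in which consecutive large voids are at distance at most $(2N+1)r'$. For such a consecutive pair $Z_i,Z_l$ there is a point $p$ such that all circles about $p$ with radii in $((2N+1)r',r''/2)$ meet both. If one of the pair is $Z_0$, we use the nearer of $Z_\pm$. On a circle of radius $t$ in this range,

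$$|\nabla\xi_i-\nabla\xi_l|^2\le Ct\int_{\partial B_t(p)}|\nabla^2\xi|^2.$$

Integration against $dt/t$ gives $|\nabla\xi_i-\nabla\xi_l|^2\lesssim1/\log(1/\delta)$. Lemma 2.1, applied to $\xi-\xi_i$ and $\xi-\xi_l$, gives $|(\xi_i-\xi_l)(p)|\le C\delta^{1/2}$. Summing along the chain and using part 1 proves part 2.

For part 3, note that $\hat Z_\beta$ meets every concentric circle inside $B$, and that the segments have total length at most $r/2$. Hence one hole of $\hat Z_\beta$, or one of $Z_\pm$, meets these circles for an interval of radii of length $r/(2N+4)>\delta^{1/2}$. Apply Lemma 2.1 to $\xi$ minus its affine value on that set, and use parts 1 and 2. □

**Lemma 4.3.** *There is $\alpha\in(0,1)$, independent of $N$, such that*

$$E(r):=\int_{\operatorname{supp}\kappa\,\cap\{\operatorname{dist}(x,\hat Z)<r\}}|\nabla^2\psi|^2\le C(r/\rho)^\alpha.\tag{4.5}$$

*Moreover,*

$$\mathcal E^{1/2}\lesssim\sup_{\xi\in X,\ |\!|\!|\xi|\!|\!|\le1}|R(\kappa\xi)|+k^{1/2}+(\delta^{1/4}/\rho)^{\alpha/2}.\tag{4.6}$$

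*Proof.* We use hole filling [19]. For $r\le\rho/4$, test the biharmonic equation with $\kappa\sum_\beta\chi_r^\beta(\psi-\bar\psi_\beta)$. The Hessian of $\psi$ is bounded near $\operatorname{supp}\nabla\kappa$, because the boundary is flat there. These regions therefore contribute $O(r)$.

Cover $\{\operatorname{dist}(x,\hat Z)<2r\}$ by discs of radius $3r$ centered on $\hat Z$, with bounded overlap. Lemma 2.1 applies on each disc with $m=1$. We obtain

$$E(r)\le C\big(E(3r)-E(r)\big)^{1/2}E(3r)^{1/2}+Cr.$$

Thus $E(r)\le\theta E(3r)+Cr$ for a fixed $\theta<1$, and iteration gives (4.5).

Consequently, every disc $B$ of radius $\delta^{1/2}$ that meets $\overline D$ satisfies

$$\|\nabla^2\psi\|_B^2\le C(\delta^{1/4}/\rho)^\alpha.\tag{4.7}$$

Indeed, this follows from (4.5) if $B$ is within distance $\delta^{1/4}$ of $\hat Z$, and from interior regularity otherwise.

The function $\psi$ need not be affine on the holes outside $\hat Z$, so we correct it there. By merging discs successively, we can cover these holes by at most $N$ discs $B_l$ of radius at most $5^N\delta$ whose doubles are disjoint.

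In $2B_l$, use a cutoff to replace $\psi$ by an affine function on $B_l$. Choose $\bar\psi_\beta$ if $2B_l$ meets $\hat Z_\beta$, and the best affine approximation otherwise. The result $\tilde\psi$ belongs to $X$ and has $T\tilde\psi=0$. Lemma 2.1, the Poincaré inequality, and (4.7) give

$$\|\tilde\psi-\psi\|_{H^2}\lesssim(\delta^{1/4}/\rho)^{\alpha/2}.$$

For $\xi=\varphi-\tilde\psi$, equation (3.2) yields

$$|\!|\!|\xi|\!|\!|^2=R(\xi)+\langle\psi-\tilde\psi,\xi\rangle.$$

Since $\mathcal E\le|\!|\!|\xi|\!|\!|^2$, part 1 of Lemma 4.2 now gives (4.6). □

### 4.3. The case of several clusters

Let $j\ge2$ and $|\!|\!|\xi|\!|\!|\le1$. Put $r=\varepsilon^{1/2}$ and $\chi=\sum_\beta\chi_r^\beta(\xi-\bar\xi_\beta)$. Then $\kappa(\xi-\chi)\in Y$.

Summing the squares of (4.4) over $O(r^{-2})$ discs of radius $3r$ gives $\|\nabla^2(\kappa\chi)\|_\Omega\lesssim1+\varepsilon/r^2\lesssim1$. Since $f(\kappa\chi)=0$,

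$$|R(\kappa\xi)|=|\langle\psi,\kappa\chi\rangle|\lesssim E(2r)^{1/2}\lesssim(\varepsilon^{1/2}/\rho)^{\alpha/2}.$$

Together with (4.6), this proves (4.3).

### 4.4. The case of one cluster

Let $j=1$. By (4.6), estimate (4.2) follows once we show that

$$|R(\kappa\xi)|\lesssim\varepsilon^{1/2}\qquad\text{for }|\!|\!|\xi|\!|\!|\le1.\tag{4.8}$$

Here the exact exponent is needed. Two voids may be close at arbitrarily many places, so Theorem 2.2 cannot simply be summed over all thin regions. We localize the residual along a bounded number of hyperbolic geodesics instead. Since $\omega$ is Lipschitz, we may assume by approximation that, on $\operatorname{supp}\kappa$, the function $\xi$ equals its affine value in a neighborhood of each void.

*Step 1: conformal maps.* Let $U$ be the component of $\Omega\setminus\hat Z$ that contains $\Omega\cap\{x_1<0\}$. Multiplication by the indicator of $U$ preserves $Y$ and $f$ and does not increase the energy. Hence $\psi=0$ outside $U$.

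The outer boundary of $\omega$, the boundaries of the holes in $\hat Z$, and the segments form a connected plane graph. Take as vertices the endpoints and crossings of the segments, one point of $\Gamma_D$, and one point of $\Gamma^*$. The graph has $O((N+1)^2)$ edges, and $U$ is one of its bounded faces.

So $U$ is simply connected. Its circle of prime ends is divided by points $z_0,\dots,z_m$ into consecutive arcs $I_0,\dots,I_m$, each of which traces one edge, and $m\lesssim1$. We take $z_0$ on $\Gamma_D$ and let $I_l$ begin at $z_l$.

For $1\le l\le m$, let $F_l$ map $U$ onto the strip, sending $z_0$ to $-\infty$ and $z_l$ to $+\infty$. Orient the circle so that $\operatorname{Im}F_l=0$ on $I_0,\dots,I_{l-1}$ and $\operatorname{Im}F_l=\pi$ on the remaining arcs. Normalize by $\operatorname{Re}F_l(-a/4,h/2)=0$.

The function $\operatorname{Im}F_l$ is constant on each horizontal side of the two collars. By reflection, $F_l'$ and $F_l''$ are bounded on the parts of $U$ where $x_1\in[-a/4,-a/8]$ or $x_1\in[1+a/8,1+a/4]$. The cross-sections of the left collar separate $z_0$ from $z_l$. There is therefore a fixed $t_*$ such that

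$$\operatorname{Re}F_l<t_*-1\ \text{ where }x_1\le-a/8,\qquad\operatorname{Re}F_l>-t_*\ \text{ where }x_1\ge-a/4.$$

Let $\gamma_l$ be the central line of $F_l$, as in section 2, and put $d_l(t)=d(\gamma_l(t))$. The bound on $F_l'$ and Lemma 2.3 show that $d_l(t)\ge c$ for $|t|\le t_*+2$.

*Step 2: energy behind small discs.* Take $\lesssim1$ discs of a common radius $r\le a/40$, centered in $\{x_1\ge-a/3\}\setminus U$. Remove their closures from $U$, and let $W$ be the remaining component that contains $\Omega\cap\{x_1<-a/2\}$.

Let $\Theta$ be the indicator of $W$ multiplied by cutoffs that vanish near the closed discs and equal $1$ outside their doubles. This function is smooth in $U$, and $(1-\Theta)\psi\in H_0^2(U)$. Test the biharmonic equation with $(1-\Theta)\psi$. Theorem 2.2 and Lemma 2.1 on the doubled discs give

$$\|\nabla^2\psi\|^2_{\{\Theta\ne1\}}+\|\nabla^2((1-\Theta)\psi)\|_U^2\lesssim r.\tag{4.9}$$

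*Step 3: decay along a geodesic.* Put $E_l(t)=\|\nabla^2\psi\|^2_{\{\operatorname{Re}F_l>t\}}$. We claim that there is an absolute $\alpha_1>0$ such that

$$E_l(t'-1)\le C\,d_l(t)\,e^{-2\alpha_1(t'-t)},\qquad t'\ge t\ge-t_*.\tag{4.10}$$

For $t\ge t_*$ there is $v\in H_0^2(U)$ with

$$v=\psi\ \text{ on }\{\operatorname{Re}F_l>t+1\},\qquad\|\nabla^2v\|_U^2\le Cd_l(t).$$

Indeed, if $d_l(t)$ is small, cover the crosscut of Lemma 2.3 by one disc of radius $Cd_l(t)$ centered on $\partial U$, and take $v=(1-\Theta)\psi$. Otherwise, multiply $\psi$ by a fixed cutoff in $x_1$.

Let $\mu=\exp(\alpha_1g(\operatorname{Re}F_l-t-1))$, where $g$ is smooth and bounded, vanishes on $(-\infty,0]$, and satisfies $|g'|,|g''|\le1$. Then $|\nabla^i\mu|\le C\alpha_1\mu/d^i$ for $i=1,2$. Test the biharmonic equation with $(\mu^2-1)v$ and use part 1 of Lemma 2.3. This gives

$$(1-C\alpha_1)\|\nabla^2(\mu v)\|_U^2\le\int_U\nabla^2v\cdot\nabla^2(\mu^2v)=\|\nabla^2v\|_U^2.$$

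Choose $\alpha_1$ small and let $g$ increase to a function with $g(x)\ge x-2$. We obtain $E_l(t')\le Cd_l(t)e^{-2\alpha_1(t'-t)}$ for $t\ge t_*$ and $t'\ge t+1$. Since $E_l\le C$, and $d_l$ changes by a bounded factor on unit intervals, (4.10) follows.

Let $t_l$ be the first $t\ge t_*$ with $d_l(t)=\varepsilon$. Consider the numbers $t=-t_*,-t_*+1,\dots$ that do not exceed $t_l+1$, and group them by the dyadic size $r\ge c\varepsilon$ of $d_l(t)$. Applying (4.10) from the first number of a group shows that this group contributes at most $Cr^{-1/2}$ to the sum below. Hence

$$\sum_t\frac{E_l(t-1)^{1/2}}{d_l(t)}\le C\varepsilon^{-1/2}.\tag{4.11}$$

*Step 4: the residual.* Assign an affine function $b_l$ to each arc $I_l$. On the upper and lower parts of the outer boundary, between the marked points of $\Gamma_D$ and $\Gamma^*$, take $\xi_+$ and $\xi_-$. On the boundary of a hole $Z_i$ of diameter greater than $\delta^{1/2}$, take $\xi_i$. On all other arcs take $0$. By Lemma 4.2, $|b_l|\lesssim\varepsilon$.

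Let $\vartheta$ be smooth, equal to $0$ on $[0,\pi/4]$ and to $1$ on $[3\pi/4,\pi]$. The function

$$\chi=b_0+\sum_{l=1}^m(b_l-b_{l-1})\,\vartheta(\operatorname{Im}F_l)$$

equals $b_l$ near the open arc $I_l$.

Apply Step 2 with radius $r=C\varepsilon$. Use one disc for each segment, one for each hole in $\hat Z$ of diameter at most $\delta^{1/2}$, and one for each crosscut through $\gamma_l(t_l)$. Then $\operatorname{Re}F_l\le t_l+1$ on $W$.

Thus $\Theta$ vanishes near $z_1,\dots,z_m$, near the segments, and near the small holes. Near every other part of $\partial U\cap\operatorname{supp}\kappa$ we have $\xi=\chi$. So $\kappa\Theta(\xi-\chi)$ has compact support in $U$, and $R$ vanishes on it. It follows that

$$|R(\kappa\xi)|\le C\int_U|\nabla^2\psi|\,\Big(|\nabla^2(\kappa(1-\Theta)\xi)|+|\nabla^2(\kappa\Theta\chi)|\Big).$$

By (4.4), $\|\nabla^2(\kappa(1-\Theta)\xi)\|_U\lesssim1$. So the first term is $\lesssim\varepsilon^{1/2}$ by (4.9).

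On $W\cap\operatorname{supp}\kappa$, the gradient of $\vartheta(\operatorname{Im}F_l)$ is supported in the boxes $Q_t$ that occur in (4.11). There $d\ge c\varepsilon$. Hence $|\chi|\lesssim\varepsilon$ and $|\nabla\chi|\lesssim1$ on $W\cap\operatorname{supp}\kappa$. The second term now splits into three parts.

- The terms containing a derivative of $\Theta$ are $\lesssim1/\varepsilon$ and are supported in the doubled discs. By (4.9) they contribute $\lesssim\varepsilon^{1/2}$.
- The other terms containing a derivative of $\kappa$ contribute $\lesssim\varepsilon$, by Step 1.
- The term $\kappa\Theta\nabla^2\chi$ contributes $\lesssim\varepsilon\sum_l\sum_tE_l(t-1)^{1/2}/d_l(t)$, by part 2 of Lemma 2.3. This is $\lesssim\varepsilon^{1/2}$ by (4.11).

This proves (4.8) and completes the proof of Proposition 4.1. □

### 4.5. Counting the scales

We claim that, if $L_0\ge L_*$ and $L_*$ is large, then

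$$\mathcal E\le5C_NL_0^{-1/2}.\tag{4.12}$$

Suppose not. By (4.2), $\varepsilon_1>5L_0^{-1/2}$, whereas $k^{1/2}\le L_0^{-1/2}$. Thus $\delta_1>0$ and $\log(1/\delta_1)\le L_0/16$. In particular, $n\ge1$ and $1/\delta_1\le L_1^{1/10}$.

Assume that $2\le j\le n+1$ and $1/\delta_{j-1}\le L_{j-1}^{1/10}$. Since $L_{j-1}\ge e^{L_0}$, estimate (4.3) gives

$$\varepsilon_j\ge L_{j-1}^{-1/5}L_0^{-1/\alpha}\ge2L_{j-1}^{-1/4}.$$

But $k^{1/2}\le L_{j-1}^{-1/2}$. Hence $\delta_j>0$ and $\log(1/\delta_j)\le L_{j-1}^{1/2}$. So $j\le n$ and $1/\delta_j\le L_j^{1/10}$.

By induction $\delta_{n+1}>0$, which is false. This proves (4.12). Since $|J(u)|^2\le|\Gamma^*|\,\mathcal E/k$, the upper bound of Theorem 3.2 follows.

## 5. Lower bound

The design consists of an arm attached near a blunted crack tip, followed by $N$ levers. Let $\mathcal L$ be the line through the centroid of $\Gamma^*$ in the direction $e$. The unit rotation about a point $p$ satisfies

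$$|J((x-p)^\perp)|=|\Gamma^*|\operatorname{dist}(p,\mathcal L).\tag{5.1}$$

### 5.1. A crack tip with nonzero intensity

Fix $0<b\le1/2$ with $bh\le M/2$, and put $\Omega_b=\Omega\cap\{x_1<b\}$. For $0<y<h$ and $0\le t\le b/2$, cut the slit $[b-t,b]\times\{y\}$.

Let $Y_{y,t}$ consist of the functions in $H^2(\Omega_b)$ that have zero Cauchy data on $\partial\Omega_b\setminus\Gamma_D$ and vanish on the slit. Let $\psi_{y,t}\in Y_{y,t}$ represent $f$ with respect to $\langle\cdot,\cdot\rangle$. Use the coordinates

$$z=(b-t-x_1)+i(y-x_2),\qquad\zeta=\zeta_1+i\zeta_2=\sqrt z,\qquad\zeta_1\ge0.$$

For $t>0$, the classical expansion at a straight crack tip [7, Chapter 7] reads

$$\psi_{y,t}=K_1\zeta_1^3+K_2\zeta_1^2\zeta_2+\text{a remainder with bounded Hessian}.$$

By the same theory, the Hessian is bounded along the rest of the slit, including the two right-angled corners at its mouth.

**Lemma 5.1.** *Under* (H), *there are $y$ and $t>0$ such that $(K_1,K_2)\ne0$ and the tip does not lie on $\mathcal L$.*

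*Proof.* Fix $y$ and put $m(t)=\langle\psi_{y,t},\psi_{y,t}\rangle$. For $t'>t$, the difference $m(t)-m(t')$ is the squared distance from $\psi_{y,t}$ to $Y_{y,t'}$. A cutoff at the tip and Lemma 2.1 give

$$0\le m(t)-m(t')\le C\|\nabla^2\psi_{y,t}\|^2_{\{|z|<4(t'-t)\}}$$

for small $t'-t$. By Theorem 2.2, $m$ is Lipschitz. If $K_1=K_2=0$ at $t$, the right side is $O((t'-t)^2)$.

Suppose the lemma fails. Then, for all but at most one $y$, we have $m'=0$ almost everywhere, and so $\psi_{y,0}=\psi_{y,b/2}$. The function $\psi_{y,0}$ does not depend on $y$. It therefore vanishes on $(b/2,b)\times(0,h)$, and by analyticity on $(-a,b)\times(0,h)$.

The corresponding displacement is rigid there. Its rigid extension solves Problem 3.1 for $\omega=\Omega$ and $k=0$, contrary to (H). □

Fix this slit and call its Airy function $\psi_0$. For small $s>0$, widen the slit to a parabolic notch:

$$U_s=\Omega_b\setminus\{\zeta_1\le\sqrt s\}.$$

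Let $u_s$ be the state of $U_s$ without a spring, and let $\psi_s$ be its Airy function.

**Lemma 5.2.** *Given $\tau\in(0,1)$, there are $\beta_0\in\mathbb R$ and $c_\tau>0$ with the following property for small $s$. Let $p_0\in\partial U_s$ be the point $\zeta=\sqrt s(1+i\beta_0)$, and put*

$$\varpi=\tfrac12\operatorname{curl}u_s(p_0),\qquad\varrho_0(x)=u_s(p_0)+\varpi(x-p_0)^\perp.$$

*Then $c_\tau\le s^{1/2}|\varpi|\le1/c_\tau$, $|u_s(p_0)|\le1/c_\tau$, and*

$$|\nabla(u_s-\varrho_0)|\le\tau|\varpi|\quad\text{on }U_s\cap B(p_0,c_\tau s).\tag{5.2}$$

*Proof.* We use the Creager–Paris field [6], written as

$$\Psi_s=K_1(\zeta_1-\sqrt s)^2(\zeta_1+2\sqrt s)+K_2(\zeta_1-\sqrt s)^2\zeta_2.$$

It has zero Cauchy data on the parabola. It is biharmonic, since $\Delta\Psi_s=\operatorname{Re}\frac{3K_1+iK_2}{2\zeta}$.

Let $\vartheta$ be a fixed cutoff at the tip. Let $\vartheta_s$ be a smooth function of $\zeta_1/\sqrt s$ that equals $0$ for $\zeta_1\le\sqrt s$ and $1$ for $\zeta_1\ge2\sqrt s$. Put

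$$\psi^{\rm r}=\psi_0-\vartheta\Psi_0,\qquad\psi^{\rm app}=\vartheta\Psi_s+\vartheta_s\psi^{\rm r}.$$

For $\xi\in H^2(U_s)$ with zero Cauchy data off $\Gamma_D$,

$$\langle\psi_s-\psi^{\rm app},\xi\rangle=\langle(1-\vartheta_s)\psi^{\rm r},\xi\rangle-\langle\vartheta(\Psi_s-\Psi_0),\xi\rangle.$$

Since $\Psi_s-\Psi_0$ is biharmonic, the last term is a functional of norm $O(\sqrt s)$ supported on $\operatorname{supp}\nabla\vartheta$.

The function $\psi^{\rm r}$ has bounded Hessian near the slit and zero Cauchy data on it. Hence $\nabla^2((1-\vartheta_s)\psi^{\rm r})$ is bounded and supported in $\{\zeta_1<2\sqrt s\}$. Its norm on a dyadic annulus $|z|\asymp R$ is therefore at most $Cs^{1/4}R^{3/4}$.

Solve separately for each annulus and apply Theorem 2.2 inside it. We obtain

$$\|\nabla^2(\psi_s-\psi^{\rm app})\|_{\{|z|<r\}}\le C\sum_R\min(1,r/R)^{1/2}s^{1/4}R^{3/4}\le Cr^{1/2}s^{1/4}.$$

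Thus $s^{-3/2}\psi_s(sz)\to\Psi_1(z)$ locally in $H^2$. By elliptic regularity, the convergence is smooth up to the parabola.

The Navier equations say that $\Phi_s=\Delta\psi_s+ic_*\operatorname{curl}u_s$ is holomorphic, for a real material constant $c_*\ne0$. On the positive $z$-axis, for $z\ge2s$, Theorem 2.2 and interior estimates give $|\Phi_s'|\le Cz^{-3/2}$. Integrating from a fixed point gives $|\Phi_s|+|\nabla u_s|\le Cz^{-1/2}$ there. This decay fixes the additive constant in the limit, so

$$s^{1/2}\Phi_s(sz)\to\frac{3K_1+iK_2}{2\zeta}.$$

Integrating $\nabla u_s$ shows that $u_s$ is bounded on each set $\{|z|\le Cs\}$.

At $\zeta=1+i\beta_0$, the ratio of the real to the imaginary part of this limit is

$$\frac{3K_1+K_2\beta_0}{K_2-3K_1\beta_0}.$$

If $K_2\ne0$, it vanishes for $\beta_0=-3K_1/K_2$. If $K_2=0$, it tends to zero as $\beta_0\to\infty$. On a free boundary the whole strain is bounded by $C|\Delta\psi_s|$. So we can choose $\beta_0$ such that $|\nabla^su_s(p_0)|\le\tau|\varpi|/2$ for small $s$. The smooth convergence then gives (5.2). □

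### 5.2. The train of levers

We identify points of the line $x_2=y$ with their abscissas. This line is not $\mathcal L$, so we can choose a segment $[q_0,x_*]\subset(b,1)$ on it that misses $\mathcal L$. Put $\ell=x_*-q_0$. Fix $b'>0$, small in terms of $M$, $y$, and $h-y$.

The remaining constants are chosen in this order: $\tau$ small, $\Lambda$ large, and $L_*$ large. Below, $c$ and $C$ do not depend on these three constants, on $N$, or on $k$. The constants $c'$ and $C'$ may depend on $\tau$ and $\Lambda$. Put

$$r_0=\begin{cases}L_0^{-1/2}/\tau,&N=0,\\ L_0^{-1/2},&N\ge1,\end{cases}\qquad s=\Lambda r_0,\qquad G=\tau r_0k^{-1/2}.\tag{5.3}$$

For $N=0$ this gives $G=1$. For $N\ge1$ we define the lever ratios and hinge radii by

$$g_j=L_j\ \ (1\le j<N),\qquad g_N=\frac{G}{g_1\cdots g_{N-1}},\qquad r_j=L_j^{-4}\ \ (1\le j\le N).$$

For large $L_*$ we have $L_N^{1/3}\le g_N\le L_N$ and $g_1\cdots g_j\le L_j^2$.

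The pivots are $p_j=x_*-2^{-j}\ell$ for $1\le j\le N$. Put $q_{N+1}=1+a/2$, and define the coupling points $q_N,\dots,q_1$ successively by

$$p_j-q_j=(q_{j+1}-p_j)/g_j.$$

Then $r_j^{1/2}\ll p_j-q_j\ll2^{-j}\ell$, uniformly in $j$ and $N$.

The design $\omega$ is the union of the following pieces.

- **The fixed ends.** These are $U_s$ and $\Omega\cap\{x_1>1\}$.
- **The levers.** For $0\le j\le N$, let $T_j$ be the isosceles triangle above the line with base $[q_j,q_{j+1}]$ and height $b'(q_{j+1}-q_j)$. The triangle $T_N$ overlaps the output end.
- **The arm.** This is the parabolic region $\{\zeta_1<\sqrt s/2,\ x_1<q_0+\ell/8\}$. It runs inside the notch and overlaps $T_0$.
- **The bridge.** This is $\{\zeta_1>\sqrt s/4,\ |\zeta_2-\beta_0\sqrt s|<\sqrt s-\zeta_1\}$. It overlaps the arm and ends in a right angle at $p_0$.
- **The ground**, present only if $N\ge1$. It is the polygon formed by the triangle with vertices $p_*=(b,y-b')$, $(\frac{1+x_*}2,y-b')$, $(\frac{1+x_*}2,y-2b')$ and by $N$ teeth on its upper side. Tooth $j$ is an isosceles triangle with apex $p_j$ and base of length $2^{-j-2}\ell$.
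- **The hinges.** These are the disc $B(p_0,r_0)$ and, if $N\ge1$, the discs $B(p_*,r_0)$, $B(p_j,r_j)$, and $B(q_j,r_j)$ for $1\le j\le N$.

This is a Lipschitz domain with $|\omega\cap D|\le M$. For $N=0$ it is simply connected. For $N\ge1$ it consists of $N+3$ simply connected parts joined by $2N+2$ hinges, so it has $N$ holes.

### 5.3. The stroke of the design

We first bound the compliance of the output.

**Lemma 5.3.** *If $\Lambda$ and $L_*$ are large, then*

$$|J(w)|\le C\,G\,r_0^{-1}\|\nabla^sw\|_\omega\qquad\forall w\in\mathcal V(\omega).$$

*Proof.* Normalize $\|\nabla^sw\|_\omega=1$. Consider a chain of discs $B(x_i,R_i)\subset\omega$ with bounded overlap, in which consecutive discs have comparable radii and share a disc of comparable radius. By Korn's inequality on discs and the Cauchy–Schwarz inequality, the best rigid approximations of $w$ on the first and last discs differ at a point $x$ by at most

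$$C\Big(\sum_i\big(1+|x-x_i|^2/R_i^2\big)\Big)^{1/2}.\tag{5.4}$$

Let $w_j$ be the rigid approximation on the inscribed disc of $T_j$. Let $w_*$ be the one on the inscribed disc of the ground triangle, with $w_*=0$ if $N=0$.

Join the clamped end to $T_0$ by a chain through $p_0$ and the arm. Near $p_0$ the radii grow geometrically from $r_0$, in a half-disc on one side and in a right angle on the other. At distance $R\ge s$ along the arm the radii are of order $(sR)^{1/2}$, and each dyadic range of $R$ needs $O((R/s)^{1/2})$ discs. Therefore

$$\sum_iR_i^{-2}\le Cr_0^{-2}+C(\beta_0)s^{-2}\le Cr_0^{-2}$$

once $\Lambda$ is large. A chain through $p_*$ obeys the same bound. Hence $|w_0|+|w_*|\le C/r_0$.

The hinges at $p_j$ and $q_j$ are reached from the reference discs through cones of aperture at least $C^{-j}$. Evaluating (5.4) at the center of the hinge gives

$$|(w_j-w_*)(p_j)|+|(w_j-w_{j-1})(q_j)|\le C^j\big(\log(1/r_j)\big)^{1/2}=:\lambda_j,$$

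and $\lambda_j=2C^jL_{j-1}^{1/2}$.

Let $m_j$ be the vertical component of $(w_j-w_*)(q_{j+1})$. The vertical component of a rigid motion is affine along the line $x_2=y$. So $|m_j|\le g_j(|m_{j-1}|+3\lambda_j)$, and

$$|m_N|\le G\Big(|m_0|+3\sum_{j=1}^N\frac{\lambda_j}{g_1\cdots g_{j-1}}\Big)\le CG\Big(\frac1{r_0}+\sum_{j\ge2}C^jL_{j-1}^{-1/2}\Big)\le\frac{CG}{r_0}.$$

The same sum shows that $\lambda_N\le CG/r_0$. The values at $p_N$ and $q_{N+1}$ control the rigid motion $w_N-w_*$, so $|w_N|\le CG/r_0$. Korn's inequality on $T_N$ and the output end completes the proof. □

Next we construct an approximate state $v\in\mathcal V(\omega)$. Take $\Lambda\ge2/c_\tau$, so that (5.2) holds on $U_s\cap B(p_0,2r_0)$.

Near $p_*$ the boundary of $U_s$ is flat, so $u_s$ is bounded in $C^1$ there, uniformly in $s$. Let $u_*=u_s(p_*)$. For $N\ge1$ define

$$t_0=\varpi\,(q_1-b+t),\qquad t_j=-g_jt_{j-1},\qquad\varpi_j=-\frac{t_{j-1}}{p_j-q_j},\qquad\varrho_j(x)=u_*+\varpi_j(x-p_j)^\perp,$$

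where $b-t$ is the abscissa of the crack tip. Then $\varrho_j-u_*$ vanishes at $p_j$. At $q_j$ and $q_{j+1}$ it is vertical, with components $t_{j-1}$ and $t_j$.

Away from the hinges, set $v=u_s$ on $U_s$, $v=\varrho_0$ on the bridge, the arm, and $T_0$, $v=\varrho_j$ on $T_j$, $v=u_*$ on the ground, and $v=\varrho_N$ on the output end. We join these fields by cutoffs. The strain introduced has the following $L^2$ norms.

- At $p_0$ it is at most $C\tau r_0|\varpi|$, by (5.2).
- At $p_*$ it is at most $Cr_0$.
- At $q_1$ the values of $\varrho_0$ and $\varrho_1$ differ by at most $C'$. A logarithmic cutoff in $T_0$ between the radii $r_1$ and $r_1^{1/2}$ removes this difference at a cost of $C'(\log(1/r_1))^{-1/2}\le C'r_0$.
- After this correction, the two rigid motions at each $p_j$ and $q_j$ agree at the center of the hinge. Their rotations are at most $C2^jL_j^2|\varpi|$. Cutoffs on the scale $r_j$ cost in total $C|\varpi|\sum_j2^jL_j^{-2}\le\tau r_0|\varpi|$.

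Let $\bar E$ be $\nabla^su_s$ extended by zero. We have shown that

$$\|\nabla^sv-\bar E\|_\omega\le C\tau r_0|\varpi|+C'r_0.$$

The rotation of the output end is comparable to $G|\varpi|$. Its center $p_N$ stays away from $\mathcal L$; for $N=0$ this follows from Lemma 5.1. So (5.1) and (5.3) give

$$|J(v)|\ge cG|\varpi|-C',\qquad k^{1/2}\|v\|_{\Gamma^*}\le C\tau r_0|\varpi|+C'r_0.$$

Every $w\in\mathcal V(\omega)$ restricts to a test function on $U_s$. The true state $u$ therefore satisfies

$$\int_\omega\mathcal C\nabla^s(u-v)\cdot\nabla^sw+k\int_{\Gamma^*}(u-v)\cdot w=\int_\omega\mathcal C(\bar E-\nabla^sv)\cdot\nabla^sw-k\int_{\Gamma^*}v\cdot w.$$

Take $w=u-v$ and apply Lemma 5.3. This yields

$$|J(u-v)|\le C\tau G|\varpi|+C'G.$$

Fix $\tau$ so that $C\tau\le c/2$, and then fix $\Lambda$. By Lemma 5.2, $|\varpi|\ge c'L_0^{1/4}$. So the terms containing $C'$ are negligible once $L_*$ is large, and

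$$|J(u)|\ge\tfrac c4\,G|\varpi|\ge c'k^{-1/2}L_0^{-1/4}.$$

No constant depends on $N$. This completes the proof of Theorem 3.2. □

## 6. Holes and hinges

### 6.1. Proof of Corollary 3.3

Let $N'$ be the largest integer with $\log_{N'}(1/k)\ge L_*$. Then $N'\le\log^*(1/k)$ and $\log_{N'}(1/k)<e^{L_*}$. Theorem 3.2 gives

$$kS_{N'}(k)^2\ge c^2e^{-L_*/2}=:\eta_0.$$

Hence $N:=N_\eta(k)\le N'$. The upper bound of Theorem 3.2 applies to this $N$ and gives $\log_N(1/k)\le C(N+1)^C\eta^{-2}$. Therefore

$$\log^*(1/k)\le N+\log^*N+C_\eta\le N+\log^*\log^*(1/k)+C_\eta.\qquad\square$$

### 6.2. Proof of Theorem 3.4

Constants may now depend on $N$ and $c_0$. The hypothesis gives $\mathcal E\ge cL_0^{-1/2}$. By (4.12), a design with fewer than $N$ holes has $\mathcal E\le CL_1^{-1/2}$. So $n=N$ for small $k$. Proposition 4.1 now reads

$$\varepsilon_1\ge cL_0^{-1/2},\qquad\varepsilon_j\ge c\,\delta_{j-1}^2L_0^{-1/\alpha}\quad(2\le j\le N+1).\tag{6.1}$$

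We first use (6.1) with decreasing $j$. Since $\varepsilon_{N+1}=L_N^{-1/2}$, we get $\delta_N\le L_N^{-1/5}$. If $j\ge2$ and $\delta_j\le L_j^{-1/5}$, then $\varepsilon_j\le CL_{j-1}^{-1/2}$, and so $\delta_{j-1}\le L_{j-1}^{-1/5}$.

We next use (6.1) with increasing $j$. The first inequality gives $\log(1/\delta_1)\le CL_0$. Suppose that $2\le j\le N$ and $\log_{j-1}(1/\delta_{j-1})\le CL_0$. Then $k^{1/2}$ is negligible compared with $\delta_{j-1}^2L_0^{-1/\alpha}$. So $\log(1/\delta_j)\le C\delta_{j-1}^{-4}L_0^{2/\alpha}$, which gives $\log_j(1/\delta_j)\le CL_0$. Altogether,

$$\delta_j\le L_j^{-1/5},\qquad\log_j(1/\delta_j)\le CL_0,\qquad1\le j\le N.$$

It remains to find two voids whose distance $w_j$ lies in $[\delta_j,\delta_j^{1/2}]$. The function $\nu$ jumps at $\delta_j$. If $\delta_j$ is the distance between two voids, we are done. Otherwise some cluster ceases to be essential at $\delta_j$. Its union has diameter at most $2N\delta_j$, and its distance $w$ from the other voids exceeds $\delta_j$.

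Suppose that $w>\delta_j^{1/2}$. Fill the holes of this cluster. The new design has fewer than $N$ holes, so its value $\mathcal E'$ is at most $CL_1^{-1/2}$. Its Airy function $\varphi'$ is biharmonic in a disc of radius $\delta_j^{1/2}$ about a point of the cluster.

By interior regularity, making $\varphi'$ affine on a disc of radius $C\delta_j$ changes it by at most $C\delta_j^{1/2}$ in $H^2$, and the result lies in $X(\omega)$. By (3.2), $\varphi$ is the orthogonal projection of $\varphi'$ onto $X(\omega)$. Hence

$$\mathcal E^{1/2}\le(\mathcal E')^{1/2}+C\delta_j^{1/2}\le CL_1^{-1/10}.$$

This contradicts $\mathcal E\ge cL_0^{-1/2}$. So $w\le\delta_j^{1/2}$, and we take $w_j=w$. □

## 7. Conclusions

For the planar actuator of section 3, under assumption (H), the order of the optimal stroke as $k\to0$ is now known for every number of holes. Each hole improves it by one logarithm, and about $\log^*(1/k)$ holes are needed to reach the order of the energy bound. Thin ligaments are forced in the continuous problem: for fixed $N\ge1$ and small $k$, every design within a constant factor of the optimum has one of width at most $k^{1/10}$. This is consistent with the dependence of the hinges on $k$ observed in [1].

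The results concern the linear model, without constraints on stress, contact, buckling, or feature size. The designs of section 5 show what this model rewards and are not meant to be manufactured. The proof of the exponent $1/4$ uses the isotropy of the metal and the collars, which keep the voids away from the ceramic and the clamp. We have not determined the leading constant in (1.1), nor the law when voids are replaced by a weak material.

## Appendix A. Proof of Theorem 2.2

We use a weighted identity in logarithmic polar coordinates, a technique developed for the biharmonic operator in [9].

Scale so that $R=1$. Let $f=\vartheta\psi$, where $\vartheta\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. The Poincaré inequality on circles gives $\|f/|x|^2\|+\|\nabla f/|x|\|\le C\|\nabla^2f\|$. All the integrals below are therefore continuous in $f\in H_0^2(B_1\setminus Z)$, and we may compute them for smooth $f$ that vanish near $Z$.

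Write $x=e^{-t}(\cos\theta,\sin\theta)$ and $r=e^{-T}$. We may suppose that $r<1/2$. For a small absolute constant $\epsilon>0$, put

$$\lambda(t)=\frac1{2(1+e^{\epsilon(t-T)})},\qquad g(t)=\int_0^t\lambda.$$

For fixed $T$, the function $g$ is bounded on $(0,\infty)$. Also, $g(t)\ge T/2-C$ for $t\ge T$.

Test the equation for $\psi$ with $\vartheta e^{2g}f$. Only commutator terms on $B_1\setminus B_{1/2}$ remain, and Lemma 2.1 gives

$$I:=\int\Delta f\,\Delta(e^{2g}f)\,dx\le C\|\nabla^2\psi\|^2_{B_1},\tag{A.1}$$

with $C$ independent of $T$.

For two functions $e^{-t}v$ and $e^{-t}\tilde v$, integration by parts gives

$$\int\Delta(e^{-t}v)\,\Delta(e^{-t}\tilde v)\,dx=\iint v_{tt}\tilde v_{tt}+2v_{t\theta}\tilde v_{t\theta}+2v_t\tilde v_t+(v_{\theta\theta}+v)(\tilde v_{\theta\theta}+\tilde v)\ dt\,d\theta.$$

Take $f=e^{-t}v$ with $v=e^{-g}w$, and $\tilde v=e^gw$. Then

$$I=\iint w_{tt}^2+2w_{t\theta}^2+(2-6\lambda^2)w_t^2+\Big[w_{\theta\theta}^2-2(1+\lambda^2)w_\theta^2+(1-\lambda^2)^2w^2\Big]+\big(2(\lambda^2)''-(\lambda')^2\big)w^2.$$

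For each $t$, the function $w(t,\cdot)$ vanishes on an arc. Cut the circle there and extend $w(t,\cdot)$ antiperiodically. Its Fourier frequencies $n$ are then half-integers. The square bracket has the symbol

$$\big(n^2-(1-\lambda)^2\big)\big(n^2-(1+\lambda)^2\big).$$

This equals $(\frac14-\lambda^2)(\frac94-\lambda^2)$ for $|n|=\frac12$ and $(\frac14-\lambda^2)(\frac{25}4-\lambda^2)$ for $|n|=\frac32$. It is at least $cn^4$ for $|n|\ge\frac52$. So it is at least $c(\frac12-\lambda)(1+n^4)$ for all half-integers $n$.

Furthermore, $2-6\lambda^2\ge\frac12$ and $|2(\lambda^2)''-(\lambda')^2|\le C\epsilon^2(\frac12-\lambda)$. For small $\epsilon$, the last term of $I$ is therefore absorbed by the bracket. Since $\frac12-\lambda\ge\frac14$ for $t\ge T$, we conclude that

$$I\ge c\|w\|^2_{H^2(\{t>T\})}\ge ce^{T}\|v\|^2_{H^2(\{t>T\})}\ge\frac cr\,\|\nabla^2\psi\|^2_{B_r}.$$

Together with (A.1), this proves the theorem. □
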